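# Universality of Bayesian Predictions for Autoregressions with Many Breaks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the theory of universal prediction, a structural break usually costs a logarithm of the sample size. We show that this is false for autoregressions, even when every regime is stationary. For Gaussian vector autoregressions with $T$ observations and $S$ segments, the minimax Kullback-Leibler risk is governed by the joint spectral radius of the parameter set. Below one, the risk is of order $S\ln(eT/S)$. Above one, it is of order $S\ln(eT/S)+VS$, where $V$ is the number of distinct regimes. If every regime may be new, universal prediction is therefore possible exactly when $S=o(\sqrt T)$. We find the exact leading constant and show that mixing past posteriors attains it. Every prior that draws the regimes independently pays the full quadratic cost, even when a fixed number of regimes recur. For scalar autoregressions over the whole stationarity region, we obtain the coefficient of $\ln T$ in closed form for every number of breaks. Under bounded and square losses, the threshold $\sqrt T$ becomes $T$ and $\ln T$ respectively.

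**Key Words:** Bayesian prediction, joint spectral radius, minimax risk, structural breaks, universal prediction.

**JEL Classification:** C11, C32, C53.

## 1 Introduction

Autoregressions with occasional changes in their coefficients are a standard tool of Bayesian forecasting (e.g. Pesaran et al., 2006). Their users face two basic questions: how many breaks can be tolerated, and how much is gained by remembering earlier regimes?

The available answers are linear in the number $S$ of segments. For piecewise stationary sources with $p$ parameters, Merhav (1993) showed that the optimal cumulative relative entropy is asymptotically $(Sp/2+S-1)\ln T$. Similar accounting underlies the dating of breaks in autoregressions by minimum description length (Davis et al., 2006). For general dependent data, Sancetta (2007) proved that Bayesian predictions are universal if $S\ln T=o(T)$ and a resolvability condition holds. He considered shrinking the posterior towards the prior, and mixing it with past posteriors as in Bousquet and Warmuth (2002). Having only upper bounds, he left open whether the second update is really better than the first (his Section 3.4).

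This paper answers both questions for Gaussian autoregressions. The cost of breaks can be quadratic in their number, in which case no predictor is universal beyond $\sqrt T$ breaks. If a fixed number of regimes recur, mixing past posteriors passes this barrier, while shrinking towards the prior does not, whatever the prior.

The reason is that a regime inherits its initial state from its predecessor. Switching between stable linear systems can amplify the state, as is well known (Liberzon and Morse, 1999, Francq and Zakoïan, 2001). It is also known that large regressors make parameters more expensive to learn (Ploberger and Phillips, 2003). Hence a break can raise the price of every regime that follows it. We calculate this compound effect exactly, with lower bounds that apply to all predictors.

The rest of this section fixes the notation. Section 2 states the results and relates them to earlier work. Section 3 discusses the conditions. All proofs are collected in the appendix.

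### 1.1 Background and Notation

Let $Z_t\in\mathbb R^d$, $n:=dp$, $Y_t:=(Z_t',\dots,Z_{t-p+1}')'\in\mathbb R^n$ and $Y_0=0$. The model is

$$Z_t=\theta(t)Y_{t-1}+\varepsilon_t,\tag{1}$$

where the $\varepsilon_t$ are iid $N(0,I_d)$ and $\theta(t)\in\Theta\subset\mathbb R^{d\times n}$. In companion form, $Y_t=A_{\theta(t)}Y_{t-1}+J\varepsilon_t$ with $J=(I_d,0,\dots,0)'$. The *roots* of $\theta$ are the eigenvalues of $A_\theta$, and $\theta$ is *stationary* if they lie in the open unit disc. We write $\mathcal F_t$ for the sigma algebra of $Z_1^t$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

Let $2\le V\le S\le T$. The class $\mathcal P_\ell(S,V)$ consists of the paths $\vartheta=(\theta(t))_{t\le T}$ that take at most $V$ values and are constant on each of at most $S$ segments of length at least $\ell$. The risk of a predictor with joint density $q$, and the minimax risk, are

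$$D_T(\vartheta,q):=\mathbb E^\vartheta\ln\frac{p_\vartheta(Z_1^T)}{q(Z_1^T)},\qquad R_\ell(T,S,V):=\inf_q\sup_{\vartheta\in\mathcal P_\ell(S,V)}D_T(\vartheta,q).$$

The risk is the sum of the expected relative entropies of the one step forecasts. The choice $\ell=1$, $V=S$ imposes no restriction other than the number of breaks.

**Definition 1** *Given sequences $S=S_T$ and $V=V_T$, a predictor is universal if $\sup_\vartheta D_T(\vartheta,q)=o(T)$.*

A universal predictor exists if and only if $R_\ell(T,S,V)=o(T)$, because predictors designed for different $T$ can be mixed at a cost $O(\ln T)$.

A Bayesian forecast averages $p_\theta(\cdot|\mathcal F_{t-1})$ with respect to a measure $w_{t-1}$. Let $w_t'$ be the posterior obtained from $w_{t-1}$ and $Z_t$, and let $w_0=w_0'=w$ be the prior. The two updates to be compared are

$$w_t=(1-\lambda_t)w_t'+\lambda_tw,\tag{2}$$

$$w_t=(1-\lambda_t)w_t'+\frac{\lambda_t}{t}\sum_{r=0}^{t-1}w_r'.\tag{3}$$

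These are (11) and (12) in Sancetta (2007). In (2), the $\lambda_t\in[0,1]$ are arbitrary constants. In (3), we take $\lambda_t=1/(2t)$.

### 1.2 Growth per Period and Growth per Break

**Condition 1** *The set $\Theta$ is compact and all its elements are stationary. Its affine hull has dimension $\kappa\ge1$, and $\Theta$ is the closure of its interior relative to that hull.*

Under Condition 1, balls are taken in the affine hull. The *uniform prior* is uniform on the points of the hull within distance one of $\Theta$.

The joint spectral radius of a bounded set $\mathcal M$ of matrices is

$$\operatorname{jsr}(\mathcal M):=\lim_{s\to\infty}\ \sup_{M_1,\dots,M_s\in\mathcal M}\|M_s\cdots M_1\|^{1/s}.$$

Define

$$\varrho:=\operatorname{jsr}\{A_\theta:\theta\in\Theta\},\qquad\gamma_\ell:=\ln\operatorname{jsr}\{A_\theta^k:\theta\in\Theta,\ k\ge\ell\}.$$

Thus $\varrho$ measures growth per period and $\gamma_\ell$ measures growth per break. Under Condition 1, $\|A_\theta^k\|$ decays geometrically, uniformly in $\theta$, so that $\gamma_\ell<\infty$.

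**Example 1** *Let $d=1$, $p=2$ and $\Theta=\{(a,-1/4):|a|\le1\}$. All roots have modulus $1/2$. The product of the companion matrices for $a=1$ and $a=-1$ has spectral radius $(3+2\sqrt2)/4$. Hence $\varrho>1$.*

**Example 2** *Alternate fifty periods of an AR(2) with double root $0.98$ and four periods of an AR(1) with coefficient $0.8$. Without noise, each cycle multiplies the state $(1,1.25)'$ by $-10.25\,(0.98)^{50}(0.8)^4\approx-1.53$. Hence $\gamma_4>0$ for any $\Theta$ containing these two regimes.*

## 2 Universality Results

The positive constants $c$ and $C$, and those implicit in $\asymp$ and $O(\cdot)$, do not depend on $T$, $S$, $V$ or the path.

### 2.1 The Number of Breaks Compatible with Universality

**Theorem 1** *Under Condition 1, the following hold for all large $T$ and all $2\le V\le S\le T$.*

*(i) If $\varrho<1$, then $R_1(T,S,V)\asymp S\ln(eT/S)$.*

*(ii) If $\varrho=1$, then $cS\ln(eT/S)\le R_1(T,S,V)\le CS\ln T$.*

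*(iii) If $\varrho>1$, then $R_1(T,S,V)\asymp S\ln(eT/S)+VS$.*

*Consequently, a universal predictor exists if and only if $S=o(T)$ in case (i), and if and only if $VS=o(T)$ in case (iii).*

With $V=S$, the tolerable number of breaks falls to $o(\sqrt T)$ as soon as $\varrho$ exceeds one. By Example 1, this can happen with one unknown coefficient and no root near the unit circle. There is no general procedure for telling the cases apart.

**Corollary 1** *No algorithm decides, given the rational vertices of a polytope $\Theta$ of stationary VAR(1) matrices, whether a universal predictor exists for $\ell=1$ and $V=S=\lceil T^{2/3}\rceil$.*

Earlier bounds for prediction under breaks concern settings that exclude (iii). Merhav (1993) and Willems (1996) use finite alphabets, Kozat and Singer (2008) assume bounded data, and Gafni et al. (2026) treat shifts in a mean. In adaptive control, Madhusudanarao and Singh (2026) assume uniform exponential stability under switching.

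### 2.2 The Exact Constant

To obtain the constant we let all coefficients vary. We also require each segment to contain at least as many observations as there are regressors.

**Condition 2** *Condition 1 holds with $\kappa=nd$. Moreover, $\ell\ge n$ and $\gamma_\ell>0$.*

**Theorem 2** *Under Condition 2, if $S/T\to0$ and $V/\ln(T/S)\to\infty$, then*

$$R_\ell(T,S,V)=(1+o(1))\,\kappa\gamma_\ell\,V\left(S-\frac V2\right).$$

*If also $V/\ln T\to\infty$, this value is attained by the update (3) with the uniform prior.*

**Remark 1** *For $V=S$ the minimax risk is asymptotic to $\kappa\gamma_\ell S^2/2$. The update (3) needs no knowledge of $T$, $S$, $V$ or $\ell$.*

### 2.3 Shrinking towards the Prior versus Mixing Past Posteriors

Fix a bounded set $\Theta'\supseteq\Theta$. Call a prior on paths *memoryless* if it has the following form. The break dates have an arbitrary law. Given these dates, the parameters of the segments are independent, and a segment starting at $t$ draws its parameter from a law on $\Theta'$ that depends only on $t$. The update (2) is the Bayes rule for such a prior. Priors of this kind also appear in Barry and Hartigan (1992) and Herbster and Warmuth (1998).

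**Theorem 3** *Under Condition 2, for every $\epsilon>0$ there are $V_0$ and $C$ such that, whenever $C\le S\le T/C$, the predictor $q$ of any memoryless prior satisfies*

$$\sup_{\vartheta\in\mathcal P_\ell(S,V_0)}D_T(\vartheta,q)\ge\left(\frac{\kappa\gamma_\ell}{2}-\epsilon\right)S^2.$$

*Over the same class, the update (3) with the uniform prior has risk $O(S\ln T)$.*

A memoryless prior pays as much for $V_0$ recurring regimes as the best predictor pays for $S$ new ones. If $\sqrt T\le S=o(T/\ln T)$, then (3) is universal, while (2) is not universal for any prior on $\Theta'$ and any $(\lambda_t)$.

For autoregressions, this settles the comparison left open by Sancetta (2007). With finitely many experts, the saving from memory in the known bounds is at most the logarithm of their number per break (Bousquet and Warmuth, 2002, Koolen et al., 2012, Robinson and Herbster, 2021). Here the saving per break grows linearly in $S$.

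### 2.4 The Whole Stationarity Region

If the roots may approach the unit circle, the effect is already present with a single break.

**Theorem 4** *Let $d=1$, $p\ge2$, and let $\Theta$ be the set of all stationary parameters. For $2\le S\le T$ and $\min\{3,S\}\le V\le S$,*

$$R_1(T,S,V)=\left[\frac{p(p-1)}2\,V(2S-V-1)+S-1+\frac p2\right]\ln\frac TS+O\left(VS+\ln\ln\frac{3T}S\right),$$

*where the implicit constant depends only on $p$.*

For fixed $V=S$, the coefficient of $\ln T$ is therefore

$$\frac{p(p-1)S(S-1)}2+S-1+\frac p2,$$

in place of Merhav's $Sp/2+S-1$. For an AR(2) with one break, it is $4$ rather than $3$. For an AR(4) with four breaks, it is $126$ rather than $14$.

**Remark 2** *By Theorem 4 and monotonicity of the risk in $S$, a universal predictor for $V=S$ exists if and only if $S=o(\sqrt{T/\ln T})$.*

### 2.5 Other Loss Functions

Universality under other losses is commonly deduced from universality in relative entropy (e.g. Sancetta, 2007, Theorem 2). In the present model, the thresholds differ. Let $m_t:=\theta(t)Y_{t-1}$ and $V=S$.

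**Theorem 5** *(i) Let $\Theta$ be any bounded set of stationary parameters. There are $\mathcal F_{t-1}$-measurable forecasts $\hat m_t$, depending on $T$ and $S$, such that*

$$\sup_{\vartheta\in\mathcal P_1(S,S)}\sum_{t=1}^T\mathbb E^\vartheta\min\{1,|\hat m_t-m_t|^2\}\le CS\ln(eT/S).$$

*Hence, if $S=o(T)$, then for every bounded loss the decisions that are optimal under $N(\hat m_t,I_d)$ have average excess risk tending to zero, uniformly in $\vartheta$.*

*(ii) Suppose that Condition 1 holds with $\kappa=nd$, and that $\gamma_\ell>0$. Fix $\epsilon>0$. The minimax value of $\sum_t\mathbb E^\vartheta|\hat m_t-m_t|^2$ over $\mathcal P_\ell(S,S)$ is $o(T)$ if $S\le(1-\epsilon)\ln T/(2\gamma_\ell)$. It is of larger order than $T$ if $S\ge(1+\epsilon)\ln T/(2\gamma_\ell)$.*

## 3 Discussion

### 3.1 Remarks on the Resolvability Conditions

The results do not contradict Theorems 4 to 6 of Sancetta (2007), which assume that a resolvability index is negligible. They show when such an assumption can hold. The comparison of the updates in his Section 3.3 uses a Hölder condition on the expected log-likelihood, with a constant that is uniform in time. In (1), that constant is governed by $\mathbb E|Y_{t-1}|^2$, and compactness and stationarity of $\Theta$ do not bound it once there are breaks.

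When $\gamma_\ell>0$, the least favourable paths have variances growing exponentially in the number of breaks. A forecaster may wish to rule such paths out. This requires a restriction on how the regimes combine, since stationarity of each regime is not enough. Inequality (4) below gives the bound that results from any restriction on the variances.

### 3.2 Further Remarks

Three matters are left open. When $\varrho=1$, the bounds of Theorem 1 have the same order for $S\le T^{1-\epsilon}$, but can differ by a logarithmic factor for larger $S$. The constant in Theorem 2 is not determined for $\ell<n$, where a short segment reveals only part of its parameter. Finally, the innovations have been taken to be Gaussian with known covariance.

## A Appendix: Proofs

The technical lemmata are in Section A.1. We write $I(\cdot\,;\cdot)$ for mutual information and use two standard facts. For any prior on the class, the minimax risk is at least $I(\vartheta;Z_1^T)$. The information about independent parameters is at least the sum of the informations about each of them.

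Given $Y_{t-p}$, the state $Y_t$ is an affine function of the last $p$ innovations. The linear part is bounded and triangular with unit diagonal. In particular, $\operatorname{Cov}(Y_t|\mathcal F_{t-p})\ge cI$.

A *test path* $(y_t)$ is the state sequence obtained from (1) on replacing $(\varepsilon_t)$ by a deterministic input $(\xi_t)$ with $\sum_t|\xi_t|^2\le1$. The input may depend on $\vartheta$.

**Proof. [Theorem 1]** *Upper bounds.* Let $\mathcal T_v$ be the set of dates of regime $v$, and let $H_v:=\sum_{t\in\mathcal T_v}\mathbb E|Y_{t-1}|^2$. Apply Lemma 1 with the uniform prior and balls of radius $(1+H_v)^{-1/2}$. The quantity $\Lambda$ defined there satisfies

$$\Lambda\le\sum_v\left[C+\frac\kappa2\ln(1+H_v)\right].\tag{4}$$

If $\varrho<1$, products of companion matrices decay geometrically, so $\mathbb E|Y_t|^2\le C$. Treating each segment as a separate regime and using concavity of the logarithm gives the bound in (i).

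If $\varrho=1$, products of length $t$ have norm $O(t^{n-1})$. Indeed, the matrices have a common block triangular form whose diagonal blocks have bounded products (Jungers, 2009, Chapters 1 and 2). Thus $H_v\le T^C$, which gives the bound in (ii).

In general, fix $\gamma>\max\{\gamma_\ell,0\}$. The noise accumulated within a segment has bounded variance, and $j$ further segments amplify it by at most $Ce^{\gamma j}$. Hence

$$\mathbb E|Y_t|^2\le Ce^{2\gamma s}\quad\text{up to the end of segment }s.\tag{5}$$

Let $s_v$ be the last segment in regime $v$. Then $H_v\le C|\mathcal T_v|e^{2\gamma s_v}$. The $s_v$ are distinct, so $\sum_vs_v\le V(S-V/2)+V/2$. By (4) and concavity,

$$\Lambda\le\kappa\gamma V(S-V/2)+CS\ln(eT/S).\tag{6}$$

Since $S\ln V\le VS$, Lemma 1 gives the bound in (iii).

*The cost of the dates.* Fix $a\ne b$ in $\Theta$ and a large constant $m_0$. Take $B=\min\{S-1,\lfloor T/m_0\rfloor\}$ consecutive blocks of length $m=\lfloor T/B\rfloor$. Let the path alternate between $a$ and $b$, with one switch in each block. The dates of the switches are independent and uniform within their blocks.

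Let $p_\tau$ be the density of a block given its past and the date $\tau$, and let $\bar p$ be its average over $\tau$. Completing the square,

$$\int\sqrt{p_\tau p_{\tau'}}=\mathbb E\exp\Big\{-\frac18\sum_t|(a-b)Y_{t-1}|^2\Big\}\le Ce^{-c|\tau-\tau'|}.$$

Here the sum is over the dates at which the two paths differ, and the expectation is under their midpoint. The inequality follows by keeping every $p$-th term and using the lower bound on the conditional covariance.

By Jensen's inequality and subadditivity of the square root (cf. Haussler and Opper, 1997),

$$\int p_\tau\ln\frac{p_\tau}{\bar p}\ge-2\ln\int\sqrt{p_\tau\bar p}\ge\ln m-2\ln\sum_{\tau'}\int\sqrt{p_\tau p_{\tau'}}\ge\ln m-C.$$

For $m_0$ large, summing over blocks gives $R_1\ge\frac12B\ln m\ge cS\ln(eT/S)$.

*The cost of the regimes.* Let $\varrho>1$. It remains to show $R_1\ge cVS$. By the previous step, we may assume that $V$ exceeds a large constant.

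Take the cycle $U_1,\dots,U_L$ of Lemma 2, with durations one. During the first $S-1$ periods let $\theta(t)\in U_t$, with indices modulo $L$. In the last $\lfloor V/4\rfloor$ of these periods, draw $\theta(t)$ independently and uniformly from its ball. In the others use the centres, and from date $S$ onwards use one fixed centre. These paths belong to $\mathcal P_1(S,V)$, and the random parameters occur after date $S/2$.

Define $|y|_*:=\sup|\Delta y|$, over the matrices $\Delta$ parallel to the affine hull with $|\Delta|\le1$. At a date with a random parameter, condition on $\mathcal F_{t-1}$. A suitable unit projection of $Z_t$ is then a constant plus $|Y_{t-1}|_*u+e$. Here $e$ is standard normal and $u$ is an independent coordinate of the uniform law on a ball. The differential entropy of this sum is at least that of $|Y_{t-1}|_*u$. Therefore

$$I(\vartheta;Z_t|\mathcal F_{t-1})\ge\mathbb E\left(\ln|Y_{t-1}|_*-C\right)^+.\tag{7}$$

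We next show that a growing state cannot keep $|\cdot|_*$ small. Fix $a\in\Theta$. Once its input has stopped, the test path of Lemma 2 satisfies

$$y_t=A_a^Ny_{t-N}+\sum_{j<N}A_a^jJ\,(\theta(t-j)-a)\,y_{t-j-1}.$$

Also $|y_{t-N}|\le C|y_t|$, with $C$ independent of $N$. As $a$ is stationary, we can fix $N$ so that the first term has norm at most $|y_t|/2$. Then

$$\max_{j<N}|y_{t-j-1}|_*\ge c|y_t|\ge ce^{gt}.$$

Apply Lemma 3, conditionally on $\vartheta$, to a linear form attaining this maximum. By (7), any $N$ consecutive dates with random parameters contribute at least $gS/2-C\ge cS$ to the information. There are at least $cV$ disjoint groups of such dates. ■

**Proof. [Corollary 1]** Blondel and Tsitsiklis (2000) show that $\operatorname{jsr}\{M_1,M_2\}\le1$ is undecidable for rational matrices, which we may take not both zero. Choose an integer $k>\max\{1,\|M_1\|,\|M_2\|\}$. Let $\Theta$ be the convex hull of the matrices $e_{j+1}e_j'\otimes M_i$, where the $e_j$ are the basis vectors of $\mathbb R^k$ with indices modulo $k$.

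Convex hulls preserve the joint spectral radius, so $\varrho=\operatorname{jsr}\{M_1,M_2\}$. An element of $\Theta$ is block cyclic, and the norms of its $k$ blocks have sum less than $k$. Their product is thus less than one, and the element is stationary. By Theorem 1, a universal predictor exists if and only if $\varrho\le1$. ■

**Proof. [Theorem 2]** The upper bounds follow from (6) and Lemma 1 on letting $\gamma\downarrow\gamma_\ell$. The remaining terms are $o(VS)$ by assumption.

For the lower bound, fix $0<g<\gamma_\ell$ and follow the cycle of Lemma 2 for $S$ segments, extending the last one to $T$. This is possible because $S=o(T)$. Use the centres of the balls in the first $S-V+L$ segments. Use independent uniform draws $\theta_s$ in the other $V-L$.

Let $X_s$ be the state inherited by segment $s$. Let $K_s$ be the matrix of its first $n$ regressors, so that the first column is $X_s$. A newly drawn $\theta_s$ is independent of $X_s$. Lemma 4, Lemma 5 and (13) give, in turn,

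$$I(\theta_s;Z_1^T)\ge d\,\mathbb E\ln|\det K_s|-C\ge\kappa\,\mathbb E\ln|X_s|-C\ge\kappa gs-C.$$

Summing yields $R_\ell\ge\kappa gV(S-V/2)-O(S)$. Since $V\to\infty$ and $g<\gamma_\ell$ is arbitrary, the result follows. ■

**Proof. [Theorem 3]** The claim about (3) follows from (6) and Lemma 1.

For the lower bound, fix $0<g<\gamma_\ell$, the cycle of Lemma 2, and a large multiple $V$ of $L$. Constants written $C_V$ may depend on $V$. Draw $\boldsymbol\theta=(\theta_1,\dots,\theta_V)$ independently and uniformly from the successive balls, and repeat these $V$ regimes $B=\lfloor S/V\rfloor$ times. The final segment is extended to $T$. Discarding the observations in this extension can only reduce the risk.

Call the repetitions *rounds* $j=0,\dots,B-1$. Let $W_j$ be the observations of round $j$ and $X^{(j)}$ its initial state. Let $M_j$ be one plus the largest norm of its regressors.

*Step 1: a memoryless predictor nearly factorizes over rounds.* Let $\tilde p_\theta$ be the model with innovation covariance $2I_d$. Let $u$ be the uniform law on the unit neighbourhood of $\Theta'$. Moving $\theta$ by at most $1/M_j$ changes each residual in round $j$ by at most one. Since $(x+1)^2/4\le x^2/2+1/2$, any interval $E$ in that round satisfies

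$$\sup_{\theta\in\Theta'}p_\theta(Z_E|\text{past})\le C_VM_j^\kappa\int\tilde p_\theta(Z_E|\text{past})\,u(d\theta).\tag{8}$$

Given the break dates of the prior, the density of the predictor is a product of mixtures, one for each of its segments. If such a segment meets several rounds, cut it at their boundaries. Bound its mixture by the product of the suprema over the pieces, and apply (8). A round contains at most two such pieces.

Up to the factor $C_VM_j^{2\kappa}$, the terms belonging to round $j$ now form a conditional density of $W_j$ given $X^{(j)}$. As the break dates vary, at most $C_V$ different densities arise. If $q_j$ is their average, then

$$q\le\prod_jC_VM_j^{2\kappa}\,q_j(W_j|X^{(j)}).$$

Hence the risk of $q$, averaged over $\boldsymbol\theta$, is at least

$$\sum_j\left[I(\boldsymbol\theta;W_j|X^{(j)})-2\kappa\,\mathbb E\ln M_j-C_V\right].\tag{9}$$

*Step 2: the initial state carries little information.* Use (5) with $\gamma=\gamma_\ell+1$, the Gaussian upper bound on entropy, and $\operatorname{Cov}(X^{(j)}|\boldsymbol\theta)\ge cI$ for $j\ge1$. These give

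$$\mathbb E\ln M_j+I(\boldsymbol\theta;X^{(j)})\le CjV+C_V,\tag{10}$$

where $C$ does not depend on $V$.

*Step 3: each round carries much more.* Let $j\ge1$. With $X_s$ and $K_s$ as in the previous proof, put

$$\zeta:=\sum_s\ln\frac{|X_s|^n}{|\det K_s|},$$

summing over the $V$ segments of round $j$. If $\boldsymbol\theta$ and $X^{(j)}$ were independent, repeated use of Lemma 5 would give $\mathbb Ee^{\zeta/(2n^2)}\le C_V$. The relative entropy of the actual law with respect to that law is $I(\boldsymbol\theta;X^{(j)})$. The inequality $\mathbb E_Pf\le D(P\|Q)+\ln\mathbb E_Qe^f$ and (10) therefore give $\mathbb E\zeta\le CjV+C_V$.

By Lemma 4 and (13),

$$I(\boldsymbol\theta;X^{(j)},W_j)\ge\kappa\sum_s\mathbb E\ln|X_s|-d\,\mathbb E\zeta-C_V\ge(\kappa gV-C)jV-C_V.$$

By the chain rule and (10), the $j$-th term of (9) obeys a bound of the same form. The term $j=0$ is at least $-C_V$. The sum is thus at least $\frac12(\kappa g-C/V)S^2-C_VS$. Take $g$ close to $\gamma_\ell$, then $V=V_0$ large, and then $S$ large. ■

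**Proof. [Theorem 4]** Associate with $\theta$ its lag polynomial $a(z)=\prod_i(1-\lambda_iz)$, where the $\lambda_i$ now denote its roots, and write $1/a(z)=\sum_k\psi_kz^k$. On a segment and the $p$ dates preceding it, we can write $Z=\psi*u$. The sequence $u$ equals $\varepsilon$ on the segment and vanishes before those $p$ dates. On those dates, its norm is at most $C$ times that of the inherited state.

*Upper bound, step 1: amplification.* Set $m=2T/S$, $r=1-1/m$, $\mu_i=r\lambda_i$ and $\delta_i=1-|\mu_i|\ge1/m$. Group the roots into real roots and conjugate pairs, and define $\alpha(\theta)$ by

$$\alpha(\theta)^p:=\prod_{\text{real}}\delta_i^{-(p-1)}\prod_{\text{pairs}}\delta_i^{-(p-2)}|1-\mu_i^2|^{-p}.$$

Then $c\le\alpha\le m^{p-1}$. We claim that $\sup_kr^k|\psi_k|\le C\alpha(\theta)$.

The sequence $(r^k\psi_k)$ is a convolution with one factor for each real root or pair. A real factor has supremum norm $1$ and $\ell^1$ norm $1/\delta_i$. For a pair with argument $\omega$, we have $|1-\mu_i^2|\asymp\delta_i+|\sin\omega|$. Its $k$-th term is at most

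$$|\mu_i|^k\min\{k+1,1/|\sin\omega|\}\le C|\mu_i|^{k/2}/|1-\mu_i^2|.$$

Its two norms are thus at most $C/|1-\mu_i^2|$ and $C/(\delta_i|1-\mu_i^2|)$. Use the supremum norm for the factor containing root $i$, and the $\ell^1$ norm for the others. The geometric mean of these $p$ bounds is the claim.

Splitting segments if necessary, suppose there are exactly $S$. Denote their lengths by $N_s$ and their values of $\alpha$ by $\alpha_s$. Let $b_s:=\sqrt m+(\mathbb E|X_s|^2)^{1/2}$, where $X_s$ is the inherited state. As $r^{-k}\le e^{2k/m}$, the claim gives $b_{s+1}\le Ce^{CN_s/m}\alpha_sb_s$. Since $\sum_sN_s/m=S/2$,

$$b_s\le e^{CS}B_s,\qquad B_s:=\sqrt m\prod_{j<s}\alpha_j.\tag{11}$$

*Step 2: neighbourhoods.* For $\eta\le1/(4\sqrt m)$, let $U(\theta,\eta)$ consist of the stationary $\tilde\theta$ with the same grouping of roots and $|\tilde\mu_i-\mu_i|\le\eta\sqrt{\delta_i}$ for all $i$. Then

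$$\frac{\tilde a(rz)}{a(rz)}=\prod_i(1+h_i(z)),\qquad h_i(z)=\frac{(\mu_i-\tilde\mu_i)z}{1-\mu_iz}.$$

On the unit circle, $\|h_i\|_2\le\eta$ and $\|h_i\|_\infty\le1/4$. The product is therefore within $C\eta$ of one in $L^2$. The errors $(\theta-\tilde\theta)Y_{t-1}$ result from applying the filter $\tilde a/a-1$ to $u$. On segment $s$, their expected sum of squares is consequently at most $Ce^{CN_s/m}b_s^2\eta^2$.

Let $s_v$ be the last segment in regime $v$, and take $\eta_v=e^{-C_1S}/B_{s_v}$. For $C_1$ large, (11) and $\alpha\ge c$ show that $\eta_v\le1/(4\sqrt m)$. They also show that the squared error terms in $\Lambda$ total at most one.

*Step 3: the prior.* Let $\nu$ have density $\prod_{i=1}^p\delta_i^{-1/2}$ in the coordinates $|\mu_i|<r$. Here we use length for real roots and area for pairs, and sum over the possible numbers of pairs. On $U(\theta,\eta)$, this density and $\alpha$ vary by bounded factors. In particular, $\nu(U(\theta,\eta))\ge c\eta^p$. Moreover,

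$$\int d\nu\le C(\ln em)^{p/2},\qquad\int\alpha^p\,d\nu\le Cm^{p(p-3/2)}.$$

For the second bound, a real root contributes $C\int_{1/m}^1\delta^{1/2-p}d\delta\le Cm^{p-3/2}$. After integration over its argument, a pair contributes at most $C\int_{1/m}^1\delta^{2-2p}d\delta\le Cm^{2p-3}$.

Let $w$ be the average of the normalized versions of $\nu$ and $\alpha^p\nu$. Put $\beta_s=\alpha_s/m^{p-1}\le1$ and $U_v=U(\theta_v,\eta_v)$. For the regimes with $s_v<S$, the second component of $w$ gives

$$-\ln w(U_v)\le p(p-1)(s_v-1)\ln m-p\ln\beta_{s_v}+CS.$$

For the regime with $s_v=S$, the first component gives

$$-\ln w(U_v)\le\left[p(p-1)(S-1)+\frac p2\right]\ln m+p\sum_{s<S}\ln\beta_s+CS+C\ln\ln(em).$$

The terms involving $\beta$ have a nonpositive sum. Also $\sum_v(s_v-1)\le V(2S-V-1)/2$. Lemma 1 adds at most $(S-1)\ln m+O(VS)$, which proves the upper bound.

*Lower bound, step 1: the prior.* Now let $m=\lfloor T/S\rfloor$. We may assume that $m$ exceeds a large constant, since otherwise the remainder dominates.

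For a small constant $\eta$, let $U_+$ be the set of parameters with real roots satisfying

$$m(1-\lambda_i)\in[2i\eta,(2i+1)\eta],\qquad i=1,\dots,p.$$

Let $U_-$ be obtained by negating the roots. The Jacobian from roots to coefficients is the Vandermonde determinant, so both sets have volume at least $cm^{-p(p+1)/2}$. Let $U_0$ be a small ball around $\theta=0$.

Segments $1,\dots,S-1$ use $U_+$ and $U_-$ alternately. The last $V-1$ of them receive independent uniform parameters, collected in $\boldsymbol\theta$. Each earlier segment reuses one of these parameters with the appropriate sign, which is possible because $V\ge\min\{3,S\}$. Segment $S$ has an independent uniform parameter $\theta_S\in U_0$. For $s<S$, the end $T_s$ of segment $s$ is drawn independently and uniformly from the integers in $(sm,sm+m/4]$.

*Step 2: a test path.* Let $\mathcal C_+$ and $\mathcal C_-$ be narrow double cones around $(1,1,1,\dots)'$ and $(1,-1,1,\dots)'$. For $\theta\in U_+$ and $k\le3m$,

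$$\psi_k=\binom{k+p-1}{p-1}(1+O(\eta)).$$

Start from a state $y\in\mathcal C_-$, without noise. Up to $O(|y|/m)$, the sum of the $p$ initial values of $u$ is the $(p-1)$-th difference of the coordinates of $y$. Its modulus is therefore at least $c|y|$. For $\eta$ small and $m$ large, the representation $Z=\psi*u$ gives

$$A_\theta^ky\in\mathcal C_+,\qquad|A_\theta^ky|\ge cm^{p-1}|y|\qquad(m/2\le k\le2m).$$

We also have

$$|\det[y,A_\theta y,\dots,A_\theta^{p-1}y]|\ge c|y|^p.\tag{12}$$

Indeed, if all roots equal one and $y$ is the axis of $\mathcal C_-$, then $(A_\theta-I)^{p-1}y\ne0$. The determinant is then nonzero, and (12) follows by continuity. The same argument, with $A_0^{p-1}y\ne0$, gives (12) for $\theta\in U_0$ and $y\in\mathcal C_\pm$. The map $Z_t\mapsto(-1)^tZ_t$ gives the corresponding statements for $U_-$.

Take $\xi_t=m^{-1/2}$ for $t\le m/2$, and $\xi_t=0$ afterwards. By the formula for $\psi_k$, the state $y_{T_1}$ lies in $\mathcal C_+$ and has norm at least $cm^{p-1/2}$. By induction, the states $y_{T_s}$ alternate between the cones, and

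$$|y_{T_s}|\ge c^sm^{1/2+s(p-1)}\ge m\qquad(1\le s<S).$$

*Step 3: the information.* With $\boldsymbol\tau=(T_s)_{s<S}$, the total information equals

$$I(\boldsymbol\theta;Z_1^T)+I(\boldsymbol\tau;Z_1^T|\boldsymbol\theta)+I(\theta_S;Z_1^T|\boldsymbol\theta,\boldsymbol\tau).$$

For the first term, consider the parameter $\theta\in U_+$ of a segment $2\le s<S$. The interval $((s-1/2)m,sm]$ belongs to this segment whatever the dates. In it, fix $p$ consecutive blocks of length $b=\lfloor m/(3p)\rfloor$. Sum (1) over each block and divide by $\sqrt b$. This gives a system $\theta K=H-e$ as in Lemma 4, where $K$ and $H$ depend only on $Z_1^T$.

On the test path, the columns of $K$ are $b^{-1/2}A_\theta^{k_0+jb}\sum_{k<b}A_\theta^ky$ for $0\le j<p$, where $y=y_{T_{s-1}}$ and $k_0\le m$. Diagonalizing $A_\theta$ shows that $\det K$ is the determinant in (12) multiplied by

$$b^{-p/2}\prod_i\Big(\lambda_i^{k_0}\sum_{k<b}\lambda_i^k\Big)\prod_{i<j}\frac{\lambda_i^b-\lambda_j^b}{\lambda_i-\lambda_j}\ge cm^{p^2/2}.$$

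Lemmata 3 and 4 now give

$$I(\theta;Z_1^T)\ge\left[-\frac{p(p+1)}2+\frac{p^2}2+\frac p2+p(p-1)(s-1)\right]\ln m-CS=p(p-1)(s-1)\ln m-CS.$$

For $U_-$, use alternating sums. For $s=1$, the bound is trivial. We add these bounds over $s=S-V+1,\dots,S-1$.

For the second term, let $\theta_s$ be the parameter of segment $s$. Estimate $T_s+1$ by the first $t>sm$ with $|Z_t-\theta_sY_{t-1}|>\sqrt m$. Before the break, these residuals are standard normal. On the test path, $|(\theta_{s+1}-\theta_s)y_{T_s}|\ge c|y_{T_s}|$. To see this, note that $\theta(1,\dots,1)'$ is close to $1$, $1-2^p$ and $0$ on $U_+$, $U_-$ and $U_0$ respectively, and use symmetry for $\mathcal C_-$.

Given the path, the first residual after the break is thus Gaussian with standard deviation at least $cm$. The probability of error is $O(m^{-1/2})$. By Fano's inequality, the second term is at least $(S-1)\ln m-CS$.

For the third term, apply (12) and Lemmata 3 and 4 to the first $p$ observations of segment $S$. This gives at least $[p/2+p(p-1)(S-1)]\ln m-CS$. The sum of the three terms is the required bound. ■

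**Proof. [Theorem 5]** (i) *One segment.* Consider a segment with parameter $\theta$, starting after date $r$ and of length $N>n$. Let $q^r$ be the Bayesian predictor restarted at $r$ with a standard normal prior. Put $G_j=I+\sum_{i<j}Y_{r+i}Y_{r+i}'$, and let $\hat\theta_j$ be the posterior mean after $j$ observations. By Bayes' formula, the log ratio of $p_\theta$ to $q^r$ over these observations is

$$\frac d2\ln\det G_j+\frac12|\theta|^2-\frac12|(\hat\theta_j-\theta)G_j^{1/2}|^2.$$

For $j=n$, the last norm is at most $|\theta|+|(\varepsilon_{r+1},\dots,\varepsilon_{r+n})|$. The risk over steps $n+1,\dots,N$ is therefore at most $C+\frac d2\mathbb E\ln(\det G_N/\det G_n)$.

Polynomial interpolation at the roots gives $A_\theta^i=\sum_{j<n}c_{ij}A_\theta^j$ with $|c_{ij}|\le C(1+i)^{n-1}$. The vector $Y_{r+i}-\sum_{j<n}c_{ij}Y_{r+j}$ does not involve $Y_r$, and its second moment is at most $CN^C$. Hence $G_N\le\zeta G_n$ for a random scalar $\zeta$ with $\mathbb E\zeta\le CN^C$. After the first $n$ steps, the risk is thus at most $C\ln(eN)$, however large the inherited state.

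*Unknown dates.* We combine the restarts using a kernel score (Gneiting and Raftery, 2007). Let $\phi$ map $\mathbb R^d$ into a Hilbert space, with $\langle\phi(z),\phi(z')\rangle=e^{-|z-z'|^2/2}$, and let $\Phi(Q):=\int\phi\,dQ$. On the unit ball, $f\mapsto\exp\{-\|f-\phi(z)\|^2/8\}$ is concave. Exponential weighting of the $\binom{T-1}{S-1}$ restart schedules therefore gives forecasts $f_t$ with regret at most $8\ln\binom{T-1}{S-1}$ under this square loss (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

By Pinsker's inequality, $\|\Phi(P)-\Phi(Q)\|^2\le\min\{4,2D(P\|Q)\}$. Comparing with the true schedule and taking expectations,

$$\sum_t\mathbb E\|f_t-\Phi(N(m_t,I))\|^2\le CS\ln(eT/S).$$

Let $\hat m_t$ minimize $\|f_t-\Phi(N(x,I))\|$ over $x\in\{\theta Y_{t-1}:\theta\in\bar\Theta\}$. The stated bound follows from the triangle inequality and the identity

$$\|\Phi(N(x,I))-\Phi(N(x',I))\|^2=2\cdot3^{-d/2}\left(1-e^{-|x-x'|^2/6}\right).$$

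For a loss in $[0,1]$, the excess risk at date $t$ is at most twice the total variation distance, hence at most $2\min\{1,|\hat m_t-m_t|\}$. The Cauchy-Schwarz inequality completes (i).

(ii) Write $Y_{t-1}=x_t+u_t$, where $x_t$ is due to the inherited state and $u_t$ to the noise in the current segment. Then $\mathbb E|u_t|^4\le C$. By (5) and geometric decay within segments, $\sum_t\mathbb E|x_t|^2\le Ce^{2\gamma S}$ for any fixed $\gamma>\gamma_\ell$. The forecasts in (i) satisfy $|\hat m_t-m_t|\le C|Y_{t-1}|$, and so

$$|\hat m_t-m_t|^2\le C|x_t|^2+C(1+|u_t|^2)\min\{1,|\hat m_t-m_t|^2\}.$$

By (i) and the Cauchy-Schwarz inequality, the expected sum is at most $Ce^{2\gamma S}+C\sqrt{TS\ln T}$. Taking $\gamma$ close to $\gamma_\ell$ proves the first claim.

For the second claim, it suffices to take $S=\lceil(1+\epsilon)\ln T/(2\gamma_\ell)\rceil$. Follow the cycle of Lemma 2, drawing only the last parameter uniformly from its ball. At the first date of that segment, every forecast has mean square error at least $c\,\mathbb E|X_S|^2\ge ce^{2gS}$. Choose $g>\gamma_\ell/(1+\epsilon)$. ■

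### A.1 Technical Lemmata

The first lemma is a version of known resolvability bounds (Barron, 1998, Bousquet and Warmuth, 2002, Sancetta, 2007).

**Lemma 1** *Let $\vartheta\in\mathcal P_1(S,V)$ equal $\theta_v$ on the set of dates $\mathcal T_v$. For a prior $w$ and sets $U_v$, define*

$$\Lambda:=\sum_v\Big[\frac12\sup_{\theta\in U_v}\sum_{t\in\mathcal T_v}\mathbb E^\vartheta|(\theta-\theta_v)Y_{t-1}|^2-\ln w(U_v)\Big].$$

*There is a Bayesian predictor, depending only on $(w,T,S,V)$, with risk at most $\Lambda+\ln\binom{T-1}{S-1}+S\ln V$. The last term can be omitted if each of $S$ segments is treated as a separate regime. The update (3) has risk at most $\Lambda+CS\ln T$.*

**Proof.** Let $q^*:=\prod_v\int\prod_{t\in\mathcal T_v}p_\theta(Z_t|\mathcal F_{t-1})\,w(d\theta)$. Restricting each integral to $U_v$ and using Jensen's inequality gives $D_T(\vartheta,q^*)\le\Lambda$. Averaging such densities over the break dates, and over the $V^S$ labellings if needed, proves the first two claims.

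For $t\in\mathcal T_v$, let $t^-$ be the previous date in $\mathcal T_v$, or zero if there is none. Under (3), $w_{t-1}\ge a_tw'_{t^-}$. Here $a_1=1$, $a_t=1-\lambda_{t-1}$ if $t^-=t-1\ge1$, and $a_t\ge1/(2T^2)$ at the remaining dates, of which there are fewer than $S$. Iterating over $\mathcal T_v$ and integrating,

$$1\ge\int\prod_{t\in\mathcal T_v}a_t\frac{p_\theta(Z_t|\mathcal F_{t-1})}{q(Z_t|\mathcal F_{t-1})}\,w(d\theta).$$

Multiplying over $v$ gives $q\ge q^*\prod_ta_t\ge T^{-CS}q^*$. ■

**Lemma 2** *Assume Condition 1 and $0<g<\gamma_\ell$. There are balls $U_1,\dots,U_L\subset\Theta$ and durations $k_1,\dots,k_L\ge\ell$ with the following property. Suppose that each segment $s$ has length $k_s$ and a parameter in $U_s$, with indices modulo $L$. Then there is a test path, with no input after segment $L$, whose inherited states $x_s$ satisfy*

$$|x_{L+1}|\ge c,\qquad|x_s|\ge ce^{g(s-r)}|x_r|\quad(s\ge r>L).$$

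*If $0<g<\ln\varrho$, the same holds with all $k_s=1$.*

**Proof.** By Berger and Wang (1992), the joint spectral radius of a bounded set is the supremum, over $L$ and over products of length $L$, of the $L$-th root of the spectral radius. Hence some product $P=A_{\theta_L}^{k_L}\cdots A_{\theta_1}^{k_1}$ has spectral radius larger than $e^{gL}$. By continuity, we may take the $\theta_i$ in the relative interior of $\Theta$. By repeating the cycle, we may take $L\ge p$.

Split $\mathbb R^n$ into the invariant subspace for the eigenvalues of $P$ of largest modulus and the one for the other eigenvalues. In suitable norms, $P$ multiplies lengths by at least $a>e^{gL}$ on the first, and by at most $b<a$ on the second. Every matrix close enough to $P$ preserves the cone $|x^{(2)}|\le|x^{(1)}|$. On this cone, it multiplies $|x^{(1)}|$ by at least $e^{gL}$. Choose the balls small enough for this to apply to every cycle.

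Use the last $p$ inputs of the first cycle to reach a fixed small nonzero vector in the cone. The inequalities then hold at the boundaries between cycles. They extend to the other segments because products over part of a cycle are bounded. ■

**Lemma 3** *Fix a parameter path and a test path $y$. If $f$ is a homogeneous polynomial of degree $k$ in the states, then $\mathbb E\ln|f(Y)|\ge\ln|f(y)|-Ck$.*

**Proof.** We may assume $f(y)\ne0$. Write the vector of all innovations as $G\xi/|\xi|$ plus an independent remainder, with $G$ standard normal. Given the remainder, $f(Y)$ is a polynomial in $G$ with leading coefficient $f(y)/|\xi|^k$. Factor it and use $\inf_{z\in\mathbb C}\mathbb E\ln|G-z|>-\infty$. ■

In particular, along any path in Lemma 2, the inherited states satisfy

$$\mathbb E\ln|X_s|\ge gs-C\qquad(s>L).\tag{13}$$

**Lemma 4** *Let $\theta$ be uniform on $U\subset\mathbb R^{d\times n}$. Suppose that $\theta K=H-e$, where $K$ and $H$ are functions of the data $W$, the $n\times n$ matrix $K$ is a.s. invertible, and $e$ has standard normal entries. Then*

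$$I(\theta;W)\ge\ln\operatorname{vol}(U)+d\,\mathbb E\ln|\det K|-\frac{nd}2(1+\ln2\pi).$$

**Proof.** Any conditional density $f$ satisfies $I(\theta;W)\ge\mathbb E\ln f(\theta|W)+\ln\operatorname{vol}(U)$. Take $f(\theta|W)=|\det K|^d\varphi(H-\theta K)$, where $\varphi$ is the standard normal density on $\mathbb R^{d\times n}$. ■

**Lemma 5** *Let $\theta$ be uniform on a fixed ball of $\mathbb R^{d\times n}$. Run (1) with this parameter from $Y_0=y\ne0$, and set $K=[Y_0,\dots,Y_{n-1}]$. Uniformly in $y$,*

$$\mathbb E\left(\frac{|y|^n}{|\det K|}\right)^{1/(2n^2)}\le C,\qquad\text{and hence}\qquad\mathbb E\ln|\det K|\ge n\ln|y|-C.$$

**Proof.** We first show that $y,A_\theta y,\dots,A_\theta^{n-1}y$ are linearly independent for some $\theta\in\mathbb R^{d\times n}$, following Hautus (1977). Note that $A_\theta=A_0+J\theta$. Starting from $x_1=y$, choose $x_{j+1}=A_0x_j+Ju_j$ outside the span of its predecessors for as long as possible. When this stops, the span contains the range of $J$ and is invariant under the shift $A_0$. It is therefore $\mathbb R^n$. Now define $\theta$ by $\theta x_j=u_j$, with $u_n$ arbitrary.

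Thus $\det K$ is a polynomial in $(\theta,\varepsilon)$ of degree at most $n^2$, whose restriction to $\varepsilon=0$ is nonzero. This restriction is homogeneous of degree $n$ in $y$. Compactness of the unit sphere and equivalence of norms on polynomials give $\|\det K\|_{L^2}\ge c|y|^n$.

For a nonzero polynomial $f$ of degree at most $k$ under a log-concave law, Carbery and Wright (2001, Theorem 8) give $\Pr(|f|\le x\|f\|_{L^2})\le Ckx^{1/k}$. The law of $(\theta,\varepsilon)$ is log-concave, and integrating this tail bound proves the first claim. The second follows by Jensen's inequality. ■
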